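\documentclass{amsart}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{notation}[thm]{Notation}

\begin{document}

\title[Inf-convolutions and fixed points on Riemannian manifolds]
{Inf-convolutions and fixed points on complete Riemannian manifolds: short
proofs of two theorems of Azagra and Ferrera}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{47H10, 49J52, 58B20, 58C30}
\keywords{Fixed point, Riemannian manifold, inf-convolution}

\begin{abstract}
From one local inequality for the squared distance we derive two theorems of
Azagra and Ferrera on complete Riemannian manifolds of finite or infinite
dimension, namely:
\begin{enumerate}
\item their theorem on the inf-convolution of a proper lower semicontinuous
function bounded from below, at points where the inf-convolution has a proximal
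subgradient; and above all
\item their main fixed point theorem, for small perturbations of a mapping
whose derivative obeys a one-sided bound.
\end{enumerate}
The first proof does not use Ekeland's Hopf--Rinow theorem. The second uses no
subdifferential calculus and requires less regularity than the original
statement.
\end{abstract}

\maketitle

\section{Introduction and main results}

A fixed point of a mapping $F$ is a zero of the displacement $d(x,F(x))$, so
fixed points can be sought by minimization, even in the absence of compactness
and contractivity. Azagra and Ferrera \cite{AF} carried out this program on
Riemannian manifolds, building a calculus of proximal subgradients for the
purpose. The material was later published in \cite{AF2,AF3}; our numbering and
comparisons refer to \cite{AF}.

In this note we will give a direct proof of their main result,
\cite[Theorem 48]{AF}. We prove it in the following form, whose hypotheses are
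weaker than the original ones (the two lists are compared in Section 3).

\begin{thm}\label{fixed}
Let $M$ be a complete Riemannian manifold, let $G:M\to M$ and
$J:M\times M\to M$ be mappings, and put $F(x)=J(x,G(x))$. Let
$K\in\mathbb{R}$ and $L,\varepsilon\geq0$. Suppose that, at each point $x$ of
the open ball $B(x_0,R)$,
\begin{enumerate}
\item[(i)] there are minimizing geodesics from $x$ to $F(x)$ and from $G(x)$
to $F(x)$, with parallel transports $L_{xF(x)}$ and $L_{G(x)F(x)}$;
\item[(ii)] $G$ is differentiable at $x$, and for all unit vectors $h\in TM_x$
$$\langle L_{xF(x)}h,\,L_{G(x)F(x)}dG(x)h\rangle\leq K;$$
\item[(iii)] $J(x,\cdot)$ is differentiable at $G(x)$, and
$$\Big\|\frac{\partial J}{\partial y}(x,G(x))-L_{G(x)F(x)}\Big\|\,
\|dG(x)\|\leq\varepsilon.$$
\end{enumerate}
Suppose also that
\begin{enumerate}
\item[(iv)] $J(\cdot,y)$ is $L$-Lipschitz for each $y\in M$;
\item[(v)] $\lambda:=1-(L+K+\varepsilon)>0$ and $d(x_0,F(x_0))<R\lambda$.
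\end{enumerate}
Then $F(x)=x$ for some $x\in B(x_0,R)$.
\end{thm}

The proof in \cite{AF} passes through fuzzy sum and chain rules, a Decrease
Principle, a Solvability Theorem and a description of the subgradients of the
displacement. The fuzzy chain rule moves the base points, and the errors
created by the resulting parallel transports must then be estimated. We replace
all of this with one observation: if $x$ moves towards $F(x)$ at unit speed,
the displacement decreases at rate at least $\lambda$. This comes from a
triangle inequality with three terms, see \eqref{descent} below.

The other principal result of \cite{AF} is its Theorem 14, on which the
Borwein--Preiss principle and the results on distance functions of that paper
are based. We will reprove it too.

\begin{thm}\label{infconv}
Let $M$ be a connected complete Riemannian manifold, and let
$f:M\to(-\infty,+\infty]$ be lower semicontinuous, not identically $+\infty$,
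with $f\geq c\in\mathbb{R}$. For $\alpha>0$ put
$$f_\alpha(x)=\inf_{y\in M}\{f(y)+\alpha d(x,y)^2\}.$$
Then $f_\alpha\geq c$, the function $f_\alpha$ is Lipschitz on bounded sets,
and $f_\alpha\to f$ pointwise as $\alpha\to+\infty$.

Suppose further that $\zeta\in\partial_Pf_\alpha(x_0)$, and set
$v=-\zeta/(2\alpha)$, $\gamma(t)=\exp_{x_0}(tv)$ for $t\in[0,1]$, and
$y_0=\gamma(1)$. Then:
\begin{enumerate}
\item[(a)] the infimum defining $f_\alpha(x_0)$ is attained at $y_0$, and all
its minimizing sequences converge to $y_0$;
\item[(b)] $\gamma$ is the unique minimizing geodesic from $x_0$ to $y_0$;
\item[(c)] $f_\alpha$ is Fr\'echet differentiable at $x_0$, with
$df_\alpha(x_0)=\zeta$;
\item[(d)] $L_{x_0y_0}\zeta\in\partial_Pf(y_0)$.
\end{enumerate}
\end{thm}

Connectedness and $f\not\equiv+\infty$ make $f_\alpha$ finite, and are tacit in
\cite{AF}. The difficulty is that in infinite dimensions two points need not be
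joined by a minimizing geodesic. In \cite{AF} a minimizing sequence is first
moved to endpoints of such geodesics by means of Ekeland's Hopf--Rinow theorem
\cite{E2}. That step also calls for an upper bound on $f$ at the new points,
which lower semicontinuity alone does not supply. We leave the sequence where
it is, cut almost shortest paths into a fixed number of pieces, and show that
the division points converge one after another.

The ingredients have well known precedents. The closest one for Theorem
\ref{fixed} is Clarke's theorem on directional contractions \cite{Cl}, from
which we take the plan of applying Ekeland's variational principle \cite{E1} to
the displacement and stepping towards $F(x)$. Clarke bounds the whole increment
of $F$ during this step. We bound only its component along the geodesic, as is
customary for monotone vector fields (see \cite{BCDJ}), and this allows $F$ to
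be expansive. Measuring distances from an intermediate point of a geodesic is
Calabi's device \cite{Ca}, used also in the proof of \cite[Theorem 14]{AF}. In
Theorem \ref{infconv}, the discrete energy is that of the broken geodesics of
Morse theory \cite[\S16]{Mi}. The way in which a subgradient forces convergence
comes from the Hilbert space case \cite[Section 1.5]{CLSW}, and appears in
\cite{AF} as well. What we contribute is the combination of these ideas into
the two proofs below.

\begin{notation}
Manifolds are smooth and modelled on a real Hilbert space of any dimension, and
complete means complete for the Riemannian distance $d$. Tangent and cotangent
vectors are identified. We write $L_{xy}:TM_x\to TM_y$ for the parallel
transport along a given geodesic from $x$ to $y$; it is an isometry taking the
initial velocity to the final one. For $f(p)$ finite,
$\zeta\in\partial_Pf(p)$ means that there is $\sigma>0$ with
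$$f(\exp_ph)\geq f(p)+\langle\zeta,h\rangle-\sigma\|h\|^2
\quad\text{for all small }h\in TM_p.$$
\end{notation}

We need only the following textbook facts, valid in every dimension; see
\cite[Chapter 1]{Kl} or \cite[Chapter VIII]{La}. The mapping
$(p,w)\mapsto(p,\exp_pw)$ is a diffeomorphism from a neighborhood of the zero
section of $TM$ onto a neighborhood of the diagonal of $M\times M$. If the
first neighborhood is small enough, then on it $d(p,\exp_pw)=\|w\|$ and, by the
Gauss lemma, the gradient of $d(\cdot,\exp_pw)^2$ at $p$ is $-2w$. In
particular $d^2$ is smooth near the diagonal. Finally, the geodesics of a
complete manifold are defined for all time.

Both theorems will be deduced from a crude law of cosines.

\begin{lem}\label{cosine}
For every compact set $\Gamma\subset M$ there is $r>0$ with the following
property. If $p\in\Gamma$, then $\exp_p$ maps $B(0,r)$ bijectively onto
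$B(p,r)$, and for all $h,w\in B(0,r)\subset TM_p$ we have
$d(p,\exp_pw)=\|w\|$ and
\begin{equation}\label{cos}
d(\exp_ph,\exp_pw)^2\leq\|w\|^2-2\langle w,h\rangle+2\|h\|^2.
\end{equation}
\end{lem}

\begin{proof}
Everything except \eqref{cos} follows from the facts above and compactness. The
left side $D(p,h,w)$ of \eqref{cos} is smooth near the zero section of
$TM\oplus TM$. At $h=0$ it has value $\|w\|^2$ and $h$-gradient $-2w$. Since
$D(p,h,0)=\|h\|^2$, we have $\partial_h^2D=2I$ on the zero section. By
continuity and the compactness of $\Gamma$, there is $r>0$ such that
$\|\partial_h^2D\|\leq4$ whenever $p\in\Gamma$ and $\|h\|,\|w\|<r$. Now apply
Taylor's formula in $h$.
\end{proof}

Theorem \ref{infconv} is proved in Section 2 and Theorem \ref{fixed} in Section
3. The two sections can be read independently.

\section{Inf-convolutions on Riemannian manifolds}

\begin{proof}[Proof of Theorem \ref{infconv}]
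The first assertions are routine. Clearly $f_\alpha\geq c$. On a bounded set
$S$ we have $f_\alpha\leq m$ for some $m$, so only points $y$ with
$\alpha d(y,S)^2\leq m+1-c$ matter in the infimum. For these $y$ the functions
$\alpha d(\cdot,y)^2$ have a common Lipschitz constant on $S$, which $f_\alpha$
inherits. If $a<f(x)$, then $f>a$ on some ball $B(x,\eta)$, whence
$\min\{a,c+\alpha\eta^2\}\leq f_\alpha(x)\leq f(x)$. Thus
$f_\alpha(x)\to f(x)$.

\medskip
\noindent{\bf Step 1. Chains.}
Take $r$ from Lemma \ref{cosine} for $\Gamma=\gamma([0,1])$, small enough that,
for some $\sigma>0$,
\begin{equation}\label{prox}
\langle\zeta,h\rangle-\sigma\|h\|^2\leq f_\alpha(\exp_{x_0}h)-f_\alpha(x_0)
\quad\text{if }\|h\|<r.
\end{equation}
Let $(y_n)$ be a minimizing sequence; it is bounded because $f\geq c$. Join
$x_0$ to $y_n$ by a path of length $\ell_n\leq d(x_0,y_n)+1/n$, and fix an
integer $N\geq1$ such that $\|v\|$ and all the $\ell_n$ are at most $Nr/2$. For
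a chain $Z=(z^0,\dots,z^N)$ of points of $M$, the Cauchy--Schwarz and triangle
inequalities give
\begin{equation}\label{energy}
E(Z):=f(z^N)+\alpha N\sum_{k=0}^{N-1}d(z^k,z^{k+1})^2
\geq f(z^N)+\alpha d(z^0,z^N)^2\geq f_\alpha(z^0).
\end{equation}
Let $Z_n=(z_n^0,\dots,z_n^N)$ divide the $n$th path into $N$ pieces of equal
length. Then $f_\alpha(x_0)\leq E(Z_n)\leq f(y_n)+\alpha\ell_n^2$, so
$E(Z_n)\to f_\alpha(x_0)$. Put $p_k=\gamma(k/N)$ and $b_k=\gamma'(k/N)/N$, so
that $p_{k\pm1}=\exp_{p_k}(\pm b_k)$.

\medskip
\noindent{\bf Step 2. For every $k$ we have $z_n^k\to p_k$.}
This is trivial for $k=0$. Assume it for all indices up to some $k<N$. Since
$d(z_n^k,z_n^{k+1})\leq r/2$, for large $n$ we can write
$z_n^{k+1}=\exp_{p_k}w_n$ with $\|w_n\|<r$. We must show that $w_n\to b_k$.
For $\|h\|<r$, let $Z_n(h)$ be the chain $Z_n$ with $z_n^k$ replaced by
$x=\exp_{p_k}h$. Below, $o(1)$ tends to $0$ as $n\to\infty$, uniformly in $h$.

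If $k=0$, then $\zeta=-2\alpha Nb_0$, and \eqref{prox}, \eqref{energy} and
\eqref{cos} yield
\begin{align*}
-2\alpha N\langle b_0,h\rangle-\sigma\|h\|^2
&\leq E(Z_n(h))-E(Z_n)+o(1)\\
&\leq\alpha N\big(-2\langle w_n,h\rangle+2\|h\|^2\big)+o(1).
\end{align*}
If $k\geq1$, then $Z_n(h)$ still starts at $x_0$. All distances involved are
bounded, so replacing $z_n^{k-1}$ and $z_n^k$ by their limits changes the
squared distances by $o(1)$. Hence \eqref{energy} and \eqref{cos} yield
\begin{align*}
0&\leq E(Z_n(h))-E(Z_n)+o(1)\\
&=\alpha N\big(d(x,p_{k-1})^2-\|b_k\|^2+d(x,z_n^{k+1})^2-\|w_n\|^2\big)+o(1)\\
&\leq\alpha N\big(2\langle b_k-w_n,h\rangle+4\|h\|^2\big)+o(1).
\end{align*}
In both cases $\langle w_n-b_k,h\rangle\leq A\|h\|^2+o(1)$, where
$A=2+\sigma/(2\alpha N)$. Taking the supremum over $\|h\|=\eta$, we get
$\limsup_n\|w_n-b_k\|\leq A\eta$ for every $\eta\in(0,r)$. So $w_n\to b_k$, and
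the induction is complete.

\medskip
\noindent{\bf Step 3. The limit chain.}
By Step 2, $y_n=z_n^N\to y_0$. As $E$ is lower semicontinuous, the chain
$P=(p_0,\dots,p_N)$ satisfies $E(P)\leq f_\alpha(x_0)$. Therefore equality
holds throughout \eqref{energy} for $P$:
$$E(P)=f(y_0)+\alpha\|v\|^2=f(y_0)+\alpha d(x_0,y_0)^2=f_\alpha(x_0).$$
This proves (a) and shows that $\gamma$ is minimizing. If $\beta:[0,1]\to M$ is
any minimizing geodesic from $x_0$ to $y_0$, apply Step 2 with $y_n=y_0$ and
all paths equal to $\beta$. We get $\beta(1/N)=p_1$, so $\beta'(0)=v$ by the
injectivity of $\exp_{x_0}$ on $B(0,r)$. This proves (b).

Next move the first point of $P$ to $\exp_{x_0}h$, where $\|h\|<r$. By
\eqref{energy} and \eqref{cos},
$$f_\alpha(\exp_{x_0}h)-f_\alpha(x_0)\leq
\langle\zeta,h\rangle+2\alpha N\|h\|^2,$$
which together with \eqref{prox} gives (c). Moving instead the last point of
$P$ to $\exp_{y_0}h$, we find in the same way
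$$0\leq f(\exp_{y_0}h)-f(y_0)+2\alpha\langle\gamma'(1),h\rangle
+2\alpha N\|h\|^2.$$
Since $-2\alpha\gamma'(1)=L_{x_0y_0}\zeta$, this is (d).
\end{proof}

\section{Fixed points of perturbed mappings}

We will use Ekeland's variational principle \cite{E1} for continuous functions.
To keep the argument self-contained we include its standard proof; see
\cite{E3}.

\begin{lem}[Ekeland]\label{ekeland}
Let $X$ be a complete metric space, $\varphi:X\to[0,\infty)$ continuous,
$x_0\in X$ and $\mu>0$. There is $x\in X$ such that
$\mu d(x_0,x)\leq\varphi(x_0)$ and
$\varphi(y)\geq\varphi(x)-\mu d(x,y)$ for all $y\in X$.
\end{lem}

\begin{proof}
The set $S(x)=\{y:\varphi(y)+\mu d(x,y)\leq\varphi(x)\}$ is closed, contains
$x$, and contains $S(y)$ for each of its points $y$. Choose
$x_{n+1}\in S(x_n)$ with $\varphi(x_{n+1})\leq\inf_{S(x_n)}\varphi+2^{-n}$.
Then $\mu d(x_{n+1},y)\leq2^{-n}$ for $y\in S(x_{n+1})$, so the nested sets
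$S(x_n)$ meet in exactly one point $x$. It satisfies $x\in S(x_0)$ and
$S(x)=\{x\}$.
\end{proof}

Let us check, ahead of the proof, that Theorem \ref{fixed} contains all of
\cite[Theorem 48]{AF}.

\smallskip
\noindent{\bf 1.} Our conditions (i), (ii), (iv) and (v) are among the
hypotheses of that theorem. It also assumes that $G$ is $C$-Lipschitz on
$B(x_0,R)$, so that $\|dG(x)\|\leq C$ there, and that
$\|\frac{\partial J}{\partial y}(x,y)-L_{yJ(x,y)}\|\leq\varepsilon/C$ for
$x\in B(x_0,R)$ and $y\in G(B(x_0,R))$. The choice $y=G(x)$ gives our (iii).

\smallskip
\noindent{\bf 2.} In its finite-dimensional variant, $F(x)$ is assumed to lie
outside the cut loci of $x$ and $G(x)$. This provides the geodesics in (i), so
the variant is covered too.

\smallskip
\noindent{\bf 3.} The remaining hypotheses in \cite{AF} are not needed. They
include the continuity of $dG$, the local Lipschitz property of $J$, the
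uniqueness of the geodesics, and the differentiability of squared distances at
$F(x)$.

\begin{proof}[Proof of Theorem \ref{fixed}]
The displacement $\varphi(x)=d(x,F(x))$ is continuous on $B(x_0,R)$, because
(ii), (iii) and (iv) imply
$$d(F(x'),F(x))\leq L\,d(x',x)+d\big(J(x,G(x')),J(x,G(x))\big)\to0
\quad\text{as }x'\to x.$$
By (v) there are $\mu\in(0,\lambda)$ and $\rho\in(0,R)$ with
$\varphi(x_0)<\mu\rho$. Lemma \ref{ekeland}, applied on the closed ball
$\overline{B}(x_0,\rho)$, gives a point $x$ with $d(x_0,x)<\rho$ and
\begin{equation}\label{almostmin}
\varphi(y)\geq\varphi(x)-\mu d(x,y)\quad\text{for all $y$ near $x$}.
\end{equation}
We claim that $x$ is a fixed point. Suppose instead that
$\ell:=\varphi(x)>0$.

Let $\gamma:[0,\ell]\to M$ be the geodesic from $x$ to $F(x)$ in (i), with unit
speed, and let $e=\gamma'(\ell)=L_{xF(x)}\gamma'(0)$. Freeze the first variable
of $J$ and consider $c(t)=J(x,G(\gamma(t)))$. By the ordinary chain rule, as
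$t\to0^+$,
$$c(t)=\exp_{F(x)}(tu+o(t)),\quad\text{where}\quad
u=\frac{\partial J}{\partial y}(x,G(x))\,dG(x)\gamma'(0).$$
Conditions (iii) and (ii) give
$$\langle e,u\rangle\leq
\langle e,L_{G(x)F(x)}dG(x)\gamma'(0)\rangle+\varepsilon\leq K+\varepsilon.$$
Take $r$ from Lemma \ref{cosine} for $\Gamma=\{F(x)\}$, fix
$0<s<\min\{r,\ell\}$, and put $z=\gamma(\ell-s)=\exp_{F(x)}(-se)$. By
\eqref{cos} we have $d(z,c(t))^2\leq s^2+2st\langle e,u\rangle+o(t)$, and so
$d(z,c(t))\leq s+(K+\varepsilon)t+o(t)$. Moreover
$d(c(t),F(\gamma(t)))\leq Lt$ by (iv). Hence, for small $t>0$,
\begin{equation}\label{descent}
\begin{aligned}
\varphi(\gamma(t))&\leq d(\gamma(t),z)+d(z,c(t))+d\big(c(t),F(\gamma(t))\big)\\
&\leq(\ell-s-t)+\big(s+(K+\varepsilon)t+o(t)\big)+Lt\\
&=\ell-\lambda t+o(t).
\end{aligned}
\end{equation}
But \eqref{almostmin} gives $\varphi(\gamma(t))\geq\ell-\mu t$. As
$\mu<\lambda$, this is a contradiction.
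\end{proof}

To finish, we record the case of a perturbation by composition, which contains
\cite[Theorem 49]{AF} whenever the parallel transports in that statement are
defined.

\begin{cor}
Let $M$ be a complete Riemannian manifold, let $G,H:M\to M$ be differentiable,
and put $F=H\circ G$. Suppose that at each $x\in B(x_0,R)$ conditions
{\rm(i)} and {\rm(ii)} of Theorem \ref{fixed} hold, and that
$\|dH(G(x))-L_{G(x)F(x)}\|\,\|dG(x)\|\leq\varepsilon$. If $K+\varepsilon<1$ and
$d(x_0,F(x_0))<R(1-K-\varepsilon)$, then $B(x_0,R)$ contains a fixed point of
$F$.
\end{cor}

\begin{proof}
Take $J(x,y)=H(y)$ and $L=0$ in Theorem \ref{fixed}.
\end{proof}

\end{document}
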